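# Secret Sharing on Fractional Concentrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider circuits with arbitrary gates that compute the shares of a perfect $(t,n)$-threshold scheme, where the secret, each share and each wire hold one symbol of a finite alphabet. Li characterized the graphs of such circuits over large fields when there are exactly $t-1$ random inputs. We remove this restriction: a graph with any number of random inputs carries a threshold scheme over some alphabet if and only if it is a *fractional concentrator*. Large alphabets are unavoidable in such a statement. For $t=\lfloor n/2\rfloor$, some depth-two graphs satisfying Li's conditions require $2^{\Omega(n^{1/8})}$ symbols. Finally, over sufficiently large fields, we determine the minimum number of wires up to an absolute constant factor for every threshold and every depth $d\ge3$. At depth two we determine when linear size is possible.

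## 1 Introduction

A $(t,n)$-threshold secret sharing scheme splits a secret into $n$ shares, so that any $t$ shares determine it and any $t-1$ are independent of it. Shamir [Sha79] obtained such schemes from polynomial evaluation. We ask which circuits can compute the shares, and how many wires they need.

Questions of this kind are closely tied to superconcentrators [Val77]. Dolev, Dwork, Pippenger and Wigderson [DDPW83], Pudlák [Pud94], and Alon and Pudlák [AP94] showed that the smallest superconcentrators with $n$ inputs, $n$ outputs and fixed depth $d\ge3$ have size $\Theta_d(n\lambda_d(n))$. Here $\lambda_d$ is a function of inverse Ackermann type. Gál et al. [GHKPV13] proved the same bound for encoding good codes. Drucker and Li [DL23] made the constant in that upper bound independent of $d$, while the constant in their lower bound decays with $d$.

Li [Li23] brought these methods to secret sharing. Suppose that the inputs are the secret and exactly $t-1$ random symbols. Li proved that the following conditions are necessary, and that they are sufficient over a large enough field:

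- **(C1)** Every $t$ outputs are joined to the inputs by $t$ vertex-disjoint paths.
- **(C2)** Every $t-1$ outputs are joined to the random inputs by $t-1$ vertex-disjoint paths.

He deduced a lower bound of $\Omega_{d,c}(n\lambda_d(n))$ wires for $t=cn$, and gave linear-size circuits of small depth from unbalanced superconcentrators. His proof of necessity allows more random inputs, but his converse and his size lower bound do not. Shah, Rashmi and Ramchandran [SRR12] had earlier given separate necessary and sufficient conditions in a different model, where participants relay messages.

For $t=cn$, Li's converse uses a field of exponential size. At depth one, every field of size at least $n+t$ suffices, by the GM-MDS theorem of Lovett [Lov18] and Yildiz and Hassibi [YH19] with the secret appended as an extra coordinate. Drucker and Li [DL23] observe that turning a superconcentrator into an encoder is a higher-depth version of the GM-MDS problem.

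### 1.1 Our results

**Circuit model.** A *network* is a directed acyclic graph with a set $\mathcal I$ of inputs, which have no incoming edges, and a disjoint set $\mathcal O$ of outputs. Its size is the number of edges, and its depth is the length of a longest path. For secret sharing, $|\mathcal O|=n$ and $\mathcal I=\{s\}\cup R$, where $s$ holds the secret and $R$ is a set of random inputs of any finite size.

A *circuit* over a finite alphabet $\Sigma$, with $q=|\Sigma|\ge2$, assigns to each non-input vertex an arbitrary $\Sigma$-valued function of its in-neighbors. The inputs are independent and uniform on $\Sigma$. Each output is one share, and all schemes are perfect.

Let $\kappa(X,T)$ be the maximum number of vertex-disjoint paths from $X\subseteq\mathcal I$ to $T\subseteq\mathcal O$. For weights $w$ on the inputs, write $w(X)=\sum_{x\in X}w(x)$.

**Definition 1.** A network is a *fractional $(t,n)$-concentrator* if there is $w:\mathcal I\to[0,1]$ with $w(s)=1$ and $w(R)=t-1$ such that

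- **(F1)** $w(X)\le\kappa(X,T)$ whenever $X\subseteq\mathcal I$ and $|T|=t$;
- **(F2)** $w(X)\le\kappa(X,T)$ whenever $X\subseteq R$ and $|T|=t-1$.

The same weights must work for every $T$. Our first two results show that this is the exact condition.

**Theorem 1.** *If a circuit over any finite alphabet, with any number of random inputs, computes the shares of a $(t,n)$-threshold scheme, then its graph is a fractional $(t,n)$-concentrator.*

**Theorem 2.** *Let $G$ be a fractional $(t,n)$-concentrator of depth $d$. Its weights can be chosen rational; let $m$ be a common denominator. For every finite field $\mathbb F$ with $|\mathbb F|>dmt\binom{n+1}{t}$, some circuit on $G$ over $\Sigma=\mathbb F^m$, with $\mathbb F$-linear gates, computes the shares of a $(t,n)$-threshold scheme.*

The alphabet $\mathbb F^m$ can be identified with an extension field, so these circuits belong to Li's model. When $|R|=t-1$, all weights equal $1$ and we recover Li's characterization. With more random inputs, (C1) and (C2) are no longer sufficient, and fractional weights can be necessary. Section 3.2 gives both examples.

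The weights in Theorem 1 come from the chain rule, as in Edmonds' greedy construction for polymatroids [Edm70]. Theorem 2 uses the generic-coefficient method of network coding [LYC03, KM03], which Li also uses.

Our next result shows that the GM-MDS theorem has no analogue at depth two, even with nonlinear gates.

**Theorem 3.** *Let $m\ge k\ge2$ be integers, and let $t\ge25k^2$ and $n\ge t+51m^4$. There is a depth-two superconcentrator with exactly $t$ inputs and $n$ outputs on which every circuit for a $(t,n)$-threshold scheme has alphabet size*
$$q>\frac1{2m}\Big(\frac m{k^2}\Big)^k .$$
*Suitable $k,m$ give $q\ge2^{\Omega_c(n^{1/8})}$ for $t=\lfloor cn\rfloor$ with $0<c<1$ fixed and $n$ large. They give $q\ge n^{\Omega(\sqrt t)}$ when $t$ is large and $t\le n^{1/5}$.*

A superconcentrator satisfies (C1) and (C2), so "sufficiently large" in Li's converse cannot be replaced by "of polynomial size". The proof reduces to a problem on cycles in $K_{m,m}$. Related cycle problems give field-size lower bounds for maximally recoverable linear codes [GHKSWY17, KLR17]. We solve ours by the closed-walk counting of Janzer [Jan20] and Janzer and Sudakov [JS22].

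Finally, let $W_d(t,n)$ be the minimum size of a circuit of depth at most $d$ for a $(t,n)$-threshold scheme. The minimum is over all alphabets and all numbers of random inputs. Throughout the paper,
$$a=\min\{t,\;n-t+1\},\qquad \rho=n/a .$$

**Theorem 4.** *For all $n\ge4$, $1\le t\le n$ and $d\ge3$, with absolute implied constants,*
$$
\frac{W_d(t,n)}n=
\begin{cases}
\Theta\big(1+\log\log n/\log(2\rho)\big), & d=3,\\[2pt]
\Theta\big(1+\lambda_d(n)-\lambda_d(\rho)\big), & d\ge4\text{ even},\\[2pt]
\Theta\big(1+\lambda_{d-1}(n)/\rho\big), & d\ge5\text{ odd}.
\end{cases}
$$
*As $n\to\infty$, we have $W_2(t,n)=O(n)$ if and only if $\rho\ge n^{\Omega(1)}$. All upper bounds are attained by linear circuits with $t-1$ random inputs over every sufficiently large field.*

Li's lower bound covers $t=cn$, fixed $d$ and $t-1$ random inputs, and Theorem 4 drops all three restrictions. His linear-size constructions assume $n\ge t^{2+\epsilon}$ at depth two and $n\ge t(\log t)^{2+\epsilon}$ at depth three. By Theorem 4, $n\ge a^{1+\epsilon}$ and $n\ge a(\log n)^{\epsilon}$ suffice, and conditions of this form are necessary. For $t\le n/2$, the proof gives the same formulas for the minimum size of a superconcentrator with $t$ inputs and $n$ outputs.

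The lower bounds adapt the sampling argument of [GHKPV13] and the degree-interval method of [DDPW83, Pud94, RS03], treating the two ends of a path differently. The upper bounds build on [DDPW83, AP94] and on Li's use of a concentrator on the larger side.

## 2 Preliminaries

Logarithms are to base $2$, except that entropies are to base $q$. We write $f^{(i)}$ for the $i$-th iterate of $f$.

### 2.1 Entropy and secret sharing

Let $S$ be the secret, $Y$ the vector of shares, and $Y_T$ its restriction to $T$. The threshold conditions are $H(S\mid Y_T)=0$ for $|T|=t$, and $H(S\mid Y_T)=H(S)=1$ for $|T|=t-1$. The following fact is standard [KGH83, BD91].

**Lemma 1.** *Any $t$ shares are uniform on $\Sigma^t$ and determine $Y$. Any $t-1$ shares together with $S$ also determine $Y$.*

*Proof.* Let $|T|=t$ and $j\in T$. Then
$$1\ge H(Y_j\mid Y_{T-j})=I(S;Y_j\mid Y_{T-j})+H(Y_j\mid S,Y_{T-j})=1+H(Y_j\mid S,Y_{T-j}).$$
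So $H(Y_j\mid Y_{T-j})=1$ for all $j\in T$, which gives $H(Y_T)=t$. Also, $S$ and any $t-1$ shares determine each remaining share. Since $t$ shares determine $S$, they determine $Y$. ∎

### 2.2 Disjoint paths

We use two classical facts. By Menger's theorem, $\kappa(X,T)$ is the minimum size of a vertex set meeting every path from $X$ to $T$. The set may contain endpoints. Second, for fixed $X$, the function $T\mapsto\kappa(X,T)$ is the rank function of a matroid, called a gammoid [Mas72].

### 2.3 Inverse Ackermann-type function

For integers $x\ge0$, put $A_1(x)=2^x$ and $A_{h+1}(x)=A_h^{(x)}(1)$. Thus $A_{h+1}(x+1)=A_h(A_{h+1}(x))$. For real $y\ge1$, define
$$\lambda_{2h}(y)=\min\{x\ge0: A_h(x)\ge y\}.$$
These are the even-indexed functions of [RS03, Li23]. In particular, $\lambda_2(y)=\lceil\log y\rceil$ and $\lambda_4(y)=\log^*y$. The next proposition is proved in Appendix A.

**Proposition 1.**

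1. *Each $A_h$ is strictly increasing and $A_h(x)\ge2^x$. For $x\ge1$, $A_h(8x)\ge A_h(x)^8$.*
2. *Let $h\ge2$ and $\lambda=\lambda_{2h}$. Then $\lambda(y)\le y$, $\lambda(yy')\le\max\{\lambda(y),\lambda(y')\}+1$, and $\lambda(2h+1)\le3$.*
3. *Fix $d\ge4$. Put $F_1(x)=x^{d+1}$ and $F_{i+1}(x)=F_i^{(x^d)}(x)$. Then $F_h(x)\le A_{h-1}^{(4)}(x)$ for all $h\ge2$ and all integers $x\ge128d$.*

### 2.4 Superconcentrators and concentrators

A network is a *superconcentrator* if $\kappa(X,T)=|X|$ whenever $|X|=|T|$. We use the partial version from [DDPW83].

**Definition 2.** Let $p,p'\ge0$ be real. A network whose outputs are sinks is a *$(p,p')$-network* if $\kappa(X,T)\ge|X|-p'$ whenever $|X|=|T|\le p$. Its *sides* are its input set and its output set.

The property survives reversing all edges, deleting inputs or outputs, decreasing $p$ and increasing $p'$. The edgeless graph has it if $p<1$ or $p\le p'$. If $p'<1$ and some side has at most $p$ vertices, the network is a superconcentrator.

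*Gluing* a $(p,p')$-network and a $(p',p'')$-network along their sides gives a $(p,p'')$-network. Indeed, the first leaves at most $p'$ vertices unlinked on each side, and the second links all but at most $p''$ of these. The sizes add, and the depth is the larger of the two depths.

The next lemma is Pinsker's probabilistic construction [Pin73].

**Lemma 2.** *Let $y\ge16$ and $p\ge1$, let $b\ge1$ be an integer, and let $N\le py^b$. There is a bipartite graph with $N$ left vertices, $M=\lceil py\rceil$ right vertices and at most $(b+2)N$ edges in which any set of at most $p$ left vertices can be matched.*

*Proof.* Each left vertex picks $b+2$ independent uniform neighbors. The probability that Hall's condition fails on a set of size at most $p$ is at most
$$\sum_{1\le j\le p}\binom Nj\binom Mj\Big(\frac jM\Big)^{(b+2)j}
\le\sum_{1\le j\le p}\Big(e^2\,\frac NM\Big(\frac jM\Big)^b\Big)^j
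\le\sum_{j\ge1}\Big(\frac{e^2}y\Big)^j<1.\qquad∎$$

*Attaching* this graph to a side of size $M$ of a $(p,p')$-network gives a $(p,p')$-network in which that side has size $N$. The depth grows by at most one.

## 3 Characterization via graph-theoretic properties

### 3.1 Necessity

*Proof of Theorem 1.* Number the inputs $1,2,\dots$ with $s$ first, and let $\xi_i$ be the value of input $i$. Define
$$w(i)=I(\xi_i;Y\mid\xi_1,\dots,\xi_{i-1})\in[0,1].$$
Then $w(s)=I(S;Y)=1$. By the chain rule and Lemma 1, $w(\mathcal I)=H(Y)=t$.

The inputs are independent, so for $i\notin J$ we have $I(\xi_i;Y\mid\xi_J)=1-H(\xi_i\mid Y,\xi_J)$. This quantity can only increase when $J$ grows. Hence, for every $X\subseteq\mathcal I$,
$$w(X)\le\sum_{i\in X}I\big(\xi_i;Y\mid\xi_{\mathcal I\setminus X},\,\xi_{\{j\in X:j<i\}}\big)=H(Y\mid\xi_{\mathcal I\setminus X}).\tag{1}$$

Suppose that $|T|=t$, or that $|T|=t-1$ and $X\subseteq R$. In both cases $Y_T$ and $\xi_{\mathcal I\setminus X}$ determine $Y$, by Lemma 1. Take a set $U$ of $\kappa(X,T)$ vertices meeting all paths from $X$ to $T$. Then $Y_T$ is a function of $\xi_{\mathcal I\setminus X}$ and the values at $U$. So the right side of (1) is at most $|U|=\kappa(X,T)$. ∎

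### 3.2 Sufficiency

*Proof of Theorem 2.* The admissible weights form a nonempty rational polytope, so they can be chosen rational.

Form a graph $G'$ with $mw(x)$ copies of each input $x$ and $m$ copies of every other vertex. For each edge $uv$ of $G$, join every copy of $u$ to every copy of $v$.

Let $|T|=t$. We claim that the $mt$ input copies are joined to the $mt$ copies of $T$ by disjoint paths. Let $U'$ meet all paths between these two sets. Let $X$ consist of the inputs with a copy outside $U'$, and let $U$ consist of the non-input vertices with all copies in $U'$. A path from $X$ to $T$ avoiding $U$ would lift to a path avoiding $U'$. Thus $|U|\ge\kappa(X,T)\ge w(X)$, and
$$|U'|\ge m|U|+mw(\mathcal I\setminus X)\ge mt.$$
Menger's theorem proves the claim. For $|T|=t-1$, the same argument with (F2) joins the $m(t-1)$ copies of random inputs to the copies of $T$.

Put an indeterminate coefficient on each edge of $G'$, and let each non-input vertex compute the weighted sum of its in-neighbors. For $|T|=t$, consider the square matrix from all input copies to the copies of $T$. For $|T|=t-1$, consider the square matrix from the copies of random inputs to the copies of $T$. There are $\binom{n+1}t$ such matrices, and each determinant has degree at most $dmt$.

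Each determinant is a nonzero polynomial. To see this, give coefficient $1$ to the edges of the disjoint paths and $0$ to all other edges, which produces a permutation matrix. The product of the determinants has degree less than $|\mathbb F|$. So some choice of coefficients in $\mathbb F$ makes all the matrices invertible.

Now view the $m$ copies of a gate as one gate over $\mathbb F^m$. Of the symbol at input $x$, use only the first $mw(x)$ coordinates. Any $t$ shares determine all used coordinates, and these include the whole secret. Any $t-1$ shares are uniform for every value of the secret. ∎

**Example 1.** Let $2\le t\le n$, and let output $i$ read only $s$ and its own random input $r_i$. This graph has $2n$ edges and satisfies (C1) and (C2). Applying (F2) to $X=\{r_i\}$ and a set $T$ not containing $i$ forces $w(r_i)=0$. So the graph carries no $(t,n)$-threshold scheme.

**Example 2.** Let $t=3$, $n=6$ and $|R|=4$. For each pair $P\subset R$, a gate $g_P$ reads $P$, and an output $y_P$ reads $s$, $g_P$ and $g_{R\setminus P}$. Each random input reaches each output, and any three random inputs have two disjoint paths to any two outputs. So weight $1/2$ on each random input satisfies (F2), and the edges from $s$ give (F1). By Theorem 2, the graph carries a scheme.

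However, no scheme on this graph has shares that are linear in the inputs over a field $\Sigma$. Such a scheme would give integer weights in Section 3.1, so some pair $P$ would have $w(P)=2$. This contradicts $\kappa(P,\{y_P,y_{R\setminus P}\})=1$.

### 3.3 Alphabet size

A *lift* of $K_{m,m}$ replaces the vertices by disjoint nonempty sets of equal size, called fibers. It replaces each edge by a perfect matching between the two fibers. The following is a variant of [Jan20, Lemma 2.2] for lifts; see also [JS22].

**Lemma 3.** *Let $k\ge2$. If an $N$-vertex lift of $K_{m,m}$ has no closed walk of length $2k$ through $2k$ distinct fibers, then $N\ge(m/k^2)^k$.*

*Proof.* Let $\mathbf M$ be the square of the adjacency matrix, and let $\mathbf P_v$ be the coordinate projection onto the fiber of $v$. There are $\operatorname{tr}\mathbf M^k$ closed walks of length $2k$. Each has two of its $2k$ positions in one fiber. These positions are an even distance apart, since $K_{m,m}$ is bipartite.

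For two given positions at distance $2i$, with $1\le i\le k-1$, the number of such walks is
$$g(i)=\sum_v\operatorname{tr}(\mathbf P_v\mathbf M^i\mathbf P_v\mathbf M^{k-i})
=\sum_{v,j,l}\langle\psi_j,\mathbf P_v\psi_l\rangle^2\mu_j^i\mu_l^{k-i}.$$
Here the $\psi_j$ form an orthonormal eigenbasis of $\mathbf M$, with eigenvalues $\mu_j\ge0$. The last expression is convex on $[1,k-1]$, and $g(1)=g(k-1)$. Hence $g(i)\le g(1)$.

A two-step walk that returns to its fiber returns to its starting vertex. So $\mathbf P_v\mathbf M\mathbf P_v=m\mathbf P_v$, and $g(1)=m\operatorname{tr}\mathbf M^{k-1}$. There are fewer than $k^2$ pairs of positions at even distance. With Hölder's inequality we obtain
$$\operatorname{tr}\mathbf M^k\le k^2m\operatorname{tr}\mathbf M^{k-1}\le k^2m\,N^{1/k}(\operatorname{tr}\mathbf M^k)^{1-1/k}.$$
The lift is $m$-regular, so $\operatorname{tr}\mathbf M^k\ge m^{2k}$. Therefore $m\le k^2N^{1/k}$. ∎

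We now design the last layer of the circuit so that Hall's condition holds and each $2k$-cycle of $K_{m,m}$ gives a case of equality. The use of outputs indexed by pairs resembles the reduction from Clique to finding a small Hall violator [GKOSS12].

Put $\ell=2k$ and $t_0=5\ell(\ell+1)\le25k^2$. The middle layer consists of the following disjoint parts:

- for each vertex $v$ of $K_{m,m}$, a gate $x_v$ and a set $Z_v$ of $4$ gates;
- for each edge $e$, a set $Z_e$ of $5\ell$ gates;
- for each edge $e$ and endpoint $u$ of $e$, a set $Z_{e,u}$ of $t_0-5\ell-10$ gates.

For $e=uv$, write $B_e=Z_e\cup Z_u\cup Z_v$. There are four types of outputs:

1. for each edge $e$, $4\ell+7$ outputs reading $B_e$;
2. for each ordered pair $(e,f)$ of vertex-disjoint edges, one output reading $B_e\cup B_f$;
3. for each edge $e=uv$, one output $y_e$ reading $B_e\cup\{x_u,x_v\}$;
4. for each edge $e$ and endpoint $u$, $t_0-4\ell-8$ outputs reading $B_e\cup Z_{e,u}\cup\{x_u\}$.

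The number of outputs is at most $m^4+2t_0m^2\le51m^4$. Let $\Gamma(T)$ be the set of middle gates read by the outputs in $T$.

**Lemma 4.** *If $|T|\le t_0$, then $|\Gamma(T)|\ge|T|$. Moreover, $|\Gamma(T)|=|T|=t_0$ for each of the following sets:*

- *$T_{e,u}$, consisting of $y_e$, the type 1 outputs of $e$, and the type 4 outputs of $(e,u)$;*
- *$T_C$, for an $\ell$-cycle $C$, consisting of all outputs of types 1–3 whose edges lie in $C$.*

*Proof.* Suppose that $T$ contains a type 4 output of $(e,u)$. This output reads $t_0-1$ gates. Exactly $t_0-1$ outputs read no gate outside these, namely the members of $T_{e,u}\setminus\{y_e\}$. So either $|\Gamma(T)|\ge t_0$ or $|T|\le t_0-1=|\Gamma(T)|$. Since $y_e$ reads exactly one further gate, the claim about $T_{e,u}$ also follows.

Now suppose that $T$ has no type 4 output. Let $F$ be the graph formed by the edges $e$ with $Z_e\subseteq\Gamma(T)$. Say it has $j$ edges, $\nu$ vertices and degrees $\delta_v\ge1$. If $j>\ell$, then $|\Gamma(T)|\ge5\ell(\ell+1)=t_0$. So assume $j\le\ell$, and put $\Delta=\sum_{v\in F}(\delta_v-2)^2$.

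The number of ordered pairs of disjoint edges of $F$ is
$$j(j-1)-\sum_v\delta_v(\delta_v-1)=j^2-7j+4\nu-\Delta .$$
Thus $T$ has at most $(4\ell+j)j+4\nu-\Delta\le5\ell j+4\nu-\Delta$ outputs of types 1 and 2.

The type 3 outputs in $T$ form a subgraph of $F$ with, say, $\nu'$ vertices and degrees $1\le\delta'_v\le\delta_v$. Their number is $\nu'+\frac12\sum_v(\delta'_v-2)\le\nu'+\Delta$. Altogether,
$$|T|\le5\ell j+4\nu+\nu'=|\Gamma(T)|.$$
For $T_C$ we have $j=\nu=\nu'=\ell$ and $\Delta=0$, and equality holds throughout. ∎

*Proof of Theorem 3.* Add $t-t_0$ middle gates that all existing outputs read, and $t-t_0$ *padding outputs* that read exactly these new gates. Bring the number of outputs to $n$ with outputs that read the whole middle layer. By Lemma 4, $|\Gamma(T)|\ge|T|$ now holds whenever $|T|\le t$. Add the padding outputs to every $T_{e,u}$ and $T_C$, so that these sets satisfy $|\Gamma(T)|=|T|=t$.

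Let every middle gate read all $t$ inputs. By Hall's theorem, the network is a superconcentrator.

Consider a threshold scheme on this network. For $T=T_{e,u}$ or $T=T_C$, the output gates define a map $\Sigma^{\Gamma(T)}\to\Sigma^T$. This map is surjective by Lemma 1, and therefore bijective.

Fix a symbol $0\in\Sigma$. For $e=uv$, let $\varphi_e(\alpha,\beta)$ be the value of $y_e$ when $x_u=\alpha$, $x_v=\beta$ and its other arguments are $0$. In $T_{e,u}$, only $y_e$ reads $x_v$. Hence $\varphi_e(\alpha,\cdot)$ is injective for each $\alpha$. By symmetry, so is $\varphi_e(\cdot,\beta)$ for each $\beta$.

It follows that the pairs $(\alpha,\beta)$ with $\varphi_e(\alpha,\beta)=\varphi_e(0,0)$ form a perfect matching between two copies of $\Sigma$. This matching contains $(0,0)$. Removing that pair for every $e$ leaves a lift of $K_{m,m}$ whose fibers are copies of $\Sigma\setminus\{0\}$.

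Suppose that this lift has a closed walk of length $\ell$ through distinct fibers. It lies over an $\ell$-cycle $C$ and assigns a nonzero symbol to $x_v$ for each $v\in C$. Give all other gates of $\Gamma(T_C)$ the value $0$. Every output in $T_C$ then has the same value as under the all-zero assignment. This contradicts bijectivity. Lemma 3 therefore gives $2m(q-1)\ge(m/k^2)^k$.

For the last two assertions, take $m=\lfloor((n-t)/51)^{1/4}\rfloor$. Use $k=\lfloor\sqrt{m/2}\rfloor$ when $t=\lfloor cn\rfloor$. Use $k=\lfloor\sqrt t/5\rfloor$ when $t\le n^{1/5}$, in which case $m/k^2\ge n^{1/20}$ for large $t$. ∎

## 4 Consequences

This section proves Theorem 4.

### 4.1 Size lower bounds

By Theorem 1, it suffices to consider a fractional $(t,n)$-concentrator with $W$ edges and depth at most $d$. By (F1), every output has an incoming edge, so $\omega:=W/n\ge1$. Put $r=n-t+1$.

**Lemma 5.** *For every real $k$ with $16\le k\le a$, there are independent random sets $X\subseteq\mathcal I$ and $T\subseteq\mathcal O$ with $\mathbb E\,\kappa(X,T)\ge k/4$. Each input lies in $X$ with probability $k/t$, and each output lies in $T$ with probability at most $2k/r$.*

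*Proof.* Put each input in $X$ independently with probability $k/t$. Then $w(X)$ has mean $k$ and variance at most $k$. By Chebyshev's inequality, $\Pr[w(X)<k/2]\le1/4$.

Form $T$ from $J=\lceil kn/r\rceil$ independent uniform draws from $\mathcal O$. Each output is drawn with probability at most $J/n\le2k/r$.

Fix $X$ and consider the matroid with rank function $\kappa(X,\cdot)$. By (F1), a set of rank less than $w(X)$ has at most $t-1$ elements in its closure. So, while the rank is below $w(X)$, each draw raises it with probability at least $r/n$.

Thus $\kappa(X,T)$ stochastically dominates $\min\{w(X),\mathrm{Bin}(J,r/n)\}$. The binomial variable has mean at least $k$, so by Chebyshev's inequality it is below $k/2$ with probability at most $1/4$. Hence $\kappa(X,T)\ge k/2$ with probability at least $1/2$. ∎

Since $\max\{t,r\}>n/2$, the vertices of one side are sampled with probability at most $4k/n$. Those of the other side are sampled with probability at most $2k/a$. Call these vertices *light* and *heavy*, respectively. Reverse all edges if necessary, so that the paths run from light to heavy. Let $\deg v$ denote total degree.

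Fix a number $D$ and thresholds $L_1,\dots,L_f,L'_1,\dots,L'_g\ge1$ with $f+g=d-1$. Let $\Pi$ be the product of these thresholds.

For $1\le i\le f$, a *prefix* of length $i$ is a path $v_0\cdots v_i$ with $v_0$ light and $\deg v_j\le L_j$ for $0<j<i$. There are at most $WL_1\cdots L_{i-1}$ of them. We call $v_i$ the *tip*, and call the prefix *bad* if $L_i<\deg v_i\le D$.

*Suffixes* of length at most $g$, their tips, and bad suffixes are defined in the same way, going backwards from a heavy vertex and using the $L'_j$. Let $\beta$ and $\beta'$ count the bad prefixes and the bad suffixes. Put
$$Q=\lceil128\,dW/a\rceil=\lceil128\,d\rho\omega\rceil .$$

**Lemma 6.** *If $Q^2\Pi\le D\le n$, then $\beta/n+\beta'/a\ge1/32$.*

*Proof.* Put $k=64W/D$. The hypothesis gives $16\le k\le a$, so Lemma 5 applies. We sort the disjoint paths between the sampled sets into four classes.

At most $2W/D=k/32$ of them contain a vertex of degree greater than $D$. The expected number that begin with a bad prefix is at most $4k\beta/n$. The expected number that end with a bad suffix is at most $2k\beta'/a$.

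Consider any other light-to-heavy path. It has at most $f+g$ internal vertices. Going forwards, up to $f$ of them have degrees bounded in turn by $L_1,L_2,\dots$. Going backwards, the remaining ones have degrees bounded in turn by $L'_1,L'_2,\dots$. Choosing the length, the first edge and then each next edge shows that the network has at most $dW\Pi$ such paths. Both ends of a given path are sampled with probability at most $8k^2/(an)$.

Adding the four contributions and dividing by $k$ gives
$$\frac14\le\frac1{32}+\frac{4\beta}n+\frac{2\beta'}a+\frac{512\,dW^2\Pi}{anD}.$$
The last term is at most $1/32$, because $D\ge Q^2\Pi$ and $a\le n$. The lemma follows. ∎

*Proof of the lower bounds in Theorem 4.*

**Case 1: $d=2$.** Let $f=1$, $g=0$ and $J=\lfloor\log n/(2\log Q)\rfloor$. For each $0\le i<J$, apply Lemma 6 with $L_1=Q^{2i}$ and $D=Q^{2i+2}$. An edge is a bad prefix for at most one $i$, so $J\le32\omega$. If $\omega=O(1)$, this gives $\log n=O(\log Q)=O(\log(2\rho))$. That is, $\rho\ge n^{\Omega(1)}$.

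**Case 2: $d=3$.** Put $\Lambda=\log\log n$. We may assume that $n$ exceeds a large absolute constant, that $\rho\le(\log n)^{1/4}$, and that $\omega\le\Lambda$. Otherwise the bound is immediate.

Let $\theta=1/(4\rho)$, and choose $\log\log D$ uniformly from $[\Lambda/2,\Lambda]$. Take
$$f=g=1,\qquad L_1=D^\theta,\qquad L'_1=D^{1-2\theta}.$$
Then $D\le n$ and $D/\Pi=D^\theta\ge2^{(\log n)^{1/4}/4}\ge Q^2$, so Lemma 6 applies.

A given edge is a bad prefix only when $\log\log D$ lies in an interval of length $\log(4\rho)$. It is a bad suffix only on an interval of length $-\log(1-2\theta)\le4\theta=1/\rho$. Taking expectations,
$$\frac1{32}\le\frac2\Lambda\Big(\frac Wn\log(4\rho)+\frac W{a\rho}\Big)=\frac{2\omega\log(8\rho)}\Lambda .$$
This is the required bound.

**Case 3: $d\ge4$.** Let $h=\lfloor d/2\rfloor$ and $\lambda=\lambda_{2h}$, and take the functions $F_i$ from Proposition 1. Let $J\ge0$ be the least integer with $F_h^{(J+1)}(Q)>n$. We claim that
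$$J\le64\omega\quad(d\text{ even}),\qquad J\le128\rho\omega\quad(d\text{ odd}).\tag{2}$$

Assume $J\ge1$. We shall choose nested intervals
$$(Q,n]\supseteq U_1\supseteq\dots\supseteq U_h,\qquad U_j=\big(x_j,\,F_{h+1-j}(x_j)\big].$$
Given these, set $D=F_1(x_h)=x_h^{d+1}$, $f=h$ and $L_j=x_j$. For odd $d$, set $g=h$ and $L'_j=x_j$. For even $d$, set $g=h-1$ and $L'_j=x_{j+1}$. In both cases $\Pi\le x_h^{d-1}$, so Lemma 6 applies.

Say that a prefix or suffix has *level $j$* if its tip is tested against the threshold $x_j$. The prefixes and suffixes of level $j$ depend only on $x_1,\dots,x_{j-1}$. One of them can be bad only if the degree of its tip lies in $U_j$.

Level $1$ consists of single edges, and for even $d$ it contains no suffixes. Choose $U_1$ among the $J$ disjoint intervals $(F_h^{(i)}(Q),F_h^{(i+1)}(Q)]$, $0\le i<J$. By averaging, we can make the contribution of level $1$ to $\beta/n+\beta'/a$ at most $\omega/J$ for even $d$, and at most $2\rho\omega/J$ for odd $d$.

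Suppose that $U_j$ has been chosen and $j<h$. By the definition of $F_{h+1-j}$, it is a disjoint union of $x_j^d$ intervals of the form $(z,F_{h-j}(z)]$. Level $j+1$ has at most $2Wx_j^j$ members. So one of these intervals contains the tip degree of at most $2Wx_j^{j-d}\le2W/Q^2$ members. Take it as $U_{j+1}$.

Levels $2,\dots,h$ together contribute at most $dW/(aQ^2)\le1/64$. By Lemma 6, level $1$ contributes at least $1/64$. This proves (2).

Since $Q\ge128d$, Proposition 1(3) gives
$$n<F_h^{(J+1)}(Q)\le A_{h-1}^{(4J+4)}(Q)\le A_h\big(\lambda(Q)+4J+4\big).$$
Since $Q\le256\cdot d\cdot\rho\cdot\omega$, Proposition 1(2) gives $\lambda(Q)\le\lambda(\rho)+O(\omega)$. Hence
$$\lambda(n)\le\lambda(\rho)+4J+O(\omega),$$
with an absolute constant. For even $d$, (2) yields $\lambda(n)-\lambda(\rho)=O(\omega)$. For odd $d$, (2) and $\lambda(\rho)\le\rho$ yield $\lambda(n)=O(\rho\omega)$. Together with $\omega\ge1$, these are the stated bounds. ∎

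### 4.2 Size upper bounds

It suffices to build superconcentrators with sides of sizes $a$ and $n$. If $a=t$, such a graph satisfies (C1) and (C2) directly.

If $a=n-t+1$, orient the graph so that it has $a$ outputs, and keep $t$ of its inputs. Add $t-1$ further outputs, each reading a different random input. Given $T$, link its new outputs to their own inputs. Link the rest of $T$ through the superconcentrator to the unused inputs for (C1), or to the unused random inputs for (C2).

In both cases, Theorem 2 with $w\equiv1$ and $m=1$ gives a linear circuit over every sufficiently large field. The superconcentrators are assembled from the following two lemmas.

**Lemma 7.** *Let $y\ge16$ and $p>0$, let $b\ge1$ be an integer, and let $N_1,N_2\le py^b$. There is a $(p,p/y)$-network of depth at most $2$ and size $O(b(N_1+y^3N_2))$ with sides of sizes $N_1$ and $N_2$.*

*Proof.* We may assume $p\ge1$. Join the first side to $M=\lceil py\rceil$ middle vertices by Lemma 2. Each vertex of the second side picks $c$ independent uniform middle neighbors.

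Put $j=\lfloor p/y\rfloor+1$, so that $M/j\le2y^2$ and $N_2/j\le y^{b+1}$. The probability that some $j$ middle vertices and some $j$ vertices of the second side have no edge between them is at most
$$\binom Mj\binom{N_2}je^{-cj^2/M}\le\big(2e^2y^{b+3}e^{-c/(2y^2)}\big)^j .$$
This is less than $1$ for a suitable $c=O(by^3)$. Fix a graph with no such pair of sets.

Given $|X|=|T|\le p$, match $X$ into the middle layer. A maximal matching between its image and $T$ misses at most $j-1\le p/y$ vertices of $T$. ∎

The next lemma is the recursion of [DDPW83], with constants kept independent of the depth as in [DL23].

**Lemma 8.** *There is an absolute integer constant $C\ge128$ such that, for all $h,N\ge1$, the following networks exist with both sides of size $N$.*

1. *For each integer $x\ge1$, an $(N,N/A_h(x))$-network of depth at most $2h$ and size at most $Cx^2N$. For $h\ge2$, its size is at most $CxN$.*
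2. *For each integer $z\ge C$, an $(N/z^8,N/A_h(z)^8)$-network of depth at most $2h+2$ and size at most $9N$.*

*Proof.* For part 1 with $h=1$, glue the networks of Lemma 7 with $y=16$, $p=N/16^i$ and $b=i+1$, for $0\le i<x$. The size is at most $C_0x^2N$ for an absolute constant $C_0$. Choose $C\ge128$ with $C\ge C_0\lceil8\log C\rceil^2+9$.

Next, part 1 for $h$ implies part 2 for $h$. We may assume $p=N/z^8\ge1$. Put $M=\lceil N/z^4\rceil\le2N/z^4$, and take the network of part 1 with sides of size $M$ and $x=8z$. Its size is at most $128CN/z^2\le N$, and $M/A_h(8z)\le N/A_h(z)^8$. Attach the graph of Lemma 2, with $y=z^4$ and $b=2$, to both sides. This adds at most $8N$ edges.

Finally, part 2 for $h$ implies part 1 for $h+1$. Start with a depth-two $(N,N/C^8)$-network of size at most $C_0\lceil8\log C\rceil^2N$. Glue on the networks of part 2 with $z=A_h^{(i)}(C)$, for $0\le i<x$. Since $A_h^{(x)}(C)\ge A_{h+1}(x)$, the result is an $(N,N/A_{h+1}(x))$-network. Its size is at most $(C_0\lceil8\log C\rceil^2+9x)N\le CxN$. ∎

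Put $z_0=\max\{C,\lfloor\rho^{1/8}\rfloor\}$, so that $\rho<(z_0+1)^8\le2^{z_0}$. There is an $(a,n/z_0^8)$-network $G_0$ of depth at most $2$ and size $O(n)$ with sides of sizes $a$ and $n$. If $z_0=C$, it comes from Lemma 8(1) with $h=1$. Otherwise $n/z_0^8\ge a$, and the edgeless graph works. Here and below, we delete surplus vertices from a side when needed.

### 4.3 Depth 2

Let $y=\max\{16,\rho^{1/3}\}$ and $b=\lfloor\log n/\log y\rfloor+1$. Glue the networks of Lemma 7 with $N_1=n$, $N_2=a$ and $p=a/y^i$, over the at most $b$ values $i\ge0$ for which $p\ge1$. The result is a superconcentrator. Since $y^3a=O(n)$,
$$W_2(t,n)=O(b^2n)=O\Big(n\Big(\frac{\log n}{\log(2\rho)}\Big)^2\Big).$$
This is $O(n)$ when $\rho\ge n^{\Omega(1)}$.

### 4.4 Depth 3

Put $\gamma=\lceil\rho^{1/16}\rceil$.

**Lemma 9.** *For every $y\ge z_0$, there is an $(n/y^8,n/y^{8+\gamma})$-network of depth at most $3$ and size $O(n)$ with sides of sizes $a$ and $n$.*

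*Proof.* We may assume $p=n/y^8\ge1$. Let $M=\lceil n/y^4\rceil\le2n/y^4$. For $0\le i<\gamma$, take the $(p/y^i,p/y^{i+1})$-network of Lemma 7 with $N_1=a$, $N_2=M$ and $b=8+i$. Gluing these gives a $(p,p/y^\gamma)$-network of size $O(\gamma^2(a+n/y))$. This is $O(n)$, since $\gamma^2\le4\rho^{1/8}=O(\min\{\rho,y\})$.

Attach the graph of Lemma 2, with parameters $p$, $y^4$ and $b=2$, to the side of size $M$. This adds at most $4n$ edges. ∎

Start from $G_0$ and $y=z_0$. Glue on the network of Lemma 9, replace $y$ by $y^{1+\gamma/8}$, and repeat until $y^8>n$. The result is a superconcentrator. The number of rounds is at most
$$1+\frac{\log\log n}{\log(1+\gamma/8)}=O\Big(1+\frac{\log\log n}{\log(2\rho)}\Big),$$
and each round costs $O(n)$ edges.

### 4.5 Higher depth

Let $d\ge4$, $h=\lfloor d/2\rfloor$ and $\lambda=\lambda_{2h}$. Define $z_{i+1}=A_{h-1}(z_i)$. Apply Lemma 8(2) with index $h-1$, $N=n$ and $z=z_0,\dots,z_{i-1}$, and glue these networks to $G_0$. This gives an $(a,n/z_i^8)$-network $G_i$ of depth at most $2h$ and size $O((i+1)n)$. Note that $z_1\ge2^{z_0}\ge\rho$.

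**Case 1: $d$ is even.** We have $z_2\ge A_h(\lambda(\rho))$. This is trivial if $\lambda(\rho)=0$, and otherwise it follows from $z_1\ge\rho>A_h(\lambda(\rho)-1)$. Hence $z_i\ge A_h(\lambda(n))\ge n$ for $i=2+\lambda(n)-\lambda(\rho)$. For this $i$, the network $G_i$ is a superconcentrator of size $O(n(1+\lambda(n)-\lambda(\rho)))$.

**Case 2: $d$ is odd.** Put $p=n/z_1^8$. If $p<1$, then $G_1$ is already a superconcentrator. Otherwise apply Lemma 2 with $y=z_1^4$ and $b=2$. It gives a graph with at most $4n$ edges from $n$ vertices to $\lceil n/z_1^4\rceil\le a$ vertices.

By Lemma 8(1) with $x=\lambda(n)+1$, there is a superconcentrator of depth at most $2h$ and size $O(a\lambda(n))$ with both sides of size $a$. Attaching the bipartite graph to one side gives a $(p,0)$-network of depth at most $d$. Gluing this to $G_1$ gives a superconcentrator of size $O(n+a\lambda(n))$.

This completes the proof of Theorem 4. ∎

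## 5 Conclusion

Fractional concentrators are exactly the graphs that carry a perfect threshold scheme with one-symbol shares over some alphabet. This characterization leads to the optimal number of wires, up to an absolute constant, for every threshold and every depth at least three.

Three questions are not settled here. We have not determined the order of $W_2(t,n)$ when it is superlinear. For $t=cn$ and exactly $t$ inputs, the worst-case alphabet size remains between $2^{\Omega(n^{1/8})}$ and $2^{O(n)}$. Finally, Theorem 3 concerns particular graphs, so it leaves open whether some other linear-size graph carries a threshold scheme with $t=cn$ over an alphabet of polynomial size.

## Appendix A. Properties of the inverse Ackermann function

*Proof of Proposition 1.*

1. By induction on $h$, the values of $A_h$ are powers of two, $A_h(0)=1$ and $A_h(x+1)\ge2A_h(x)$. So $A_h$ is strictly increasing and $A_h(x)\ge2^x$. For $h\ge2$,
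$$A_h(x+1)=A_{h-1}(A_h(x))\ge2^{A_h(x)}\ge A_h(x)^2.\tag{3}$$
Hence $A_h(8x)\ge A_h(x+3)\ge A_h(x)^8$ for $x\ge1$. For $h=1$, the claimed inequality is an equality.

2. By part 1, $\lambda(y)\le\lceil\log y\rceil\le y$. The bound on $\lambda(yy')$ follows from (3). For all $h$ we have $A_h(1)=2$ and $A_h(2)=4$, so $A_{h+1}(3)=A_h(4)\ge2A_h(3)$. Thus $A_h(3)\ge2^{h+2}\ge2h+1$.

3. For $x\ge128d$ we have $x+4x^d\le x^{d+1}\le2^{2^x}$. Therefore
$$\log\log F_2(x)=x^d\log(d+1)+\log\log x\le x^{d+1}\le2^{2^x},$$
which is the case $h=2$. If the claim holds for $h$, then, using $x\le A_h(x)$,
$$F_{h+1}(x)\le A_{h-1}^{(4x^d)}(x)\le A_h(x+4x^d)\le A_h\big(2^{2^x}\big)\le A_h^{(4)}(x).\qquad∎$$
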